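# ON AN ADAPTIVE HALPERN-TYPE ALGORITHM AND THE GEOMETRY NEEDED FOR STRONG CONVERGENCE IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Halpern-type algorithm whose anchors and weights are computed from the iterates. Let $\{T_n\}$ be any sequence of mappings that do not increase the distance to some common point. If the Banach space is reflexive, strictly convex and has the Kadec–Klee property, then the algorithm makes $x_n$ and $T_nx_n$ converge strongly to the same limit. Conversely, these three conditions are necessary for any deterministic method that achieves this within the affine hull of its data. No smoothness is required. In uniformly convex spaces the anchors are earlier iterates, while in general they are found by a finite exhaustive search. A variant converges strongly for every nonexpansive mapping with a fixed point in a reflexive space with the fixed point property. We apply these results to common solutions of variational inequality and fixed point problems. Finally, we show that adaptivity is essential: in a uniformly convex renorming of Hilbert space, every Mann process with prescribed coefficients fails for some nonexpansive mapping.

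**Keywords.** Fixed point; Halpern iteration; Kadec–Klee property; Nonexpansive mapping; Variational inequality.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 47J26, 46B20.

## 1. INTRODUCTION

In what follows, $X$ is a real Banach space, $C\subseteq X$ is nonempty, closed and convex, and $S:C\to C$ is nonexpansive. Suppose first that $X$ is a Hilbert space and that $A:C\to X$ is monotone and Lipschitz continuous. Let $\mathrm{VI}(C,A)$ be the set of all $x\in C$ such that $\langle Ax,z-x\rangle\ge0$ for every $z\in C$. The problem of finding

$$x^*\in\Omega:=\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)\tag{1.1}$$

goes back to Takahashi and Toyoda [25]. Zeng and Yao [27] combined the extragradient method with Halpern's iteration [10], and obtained strong convergence on the condition that $\|x_{n+1}-x_n\|\to0$. Wang and Pham [26] avoided this condition by means of the algorithm

$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ z_n=P_C(y_n-\lambda_n(Ay_n-Ax_n)),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSz_n,\end{cases}\tag{1.2}$$

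in which the anchor $u$ and all the coefficients are fixed in advance. For $A=0$ and $u=x_0$, algorithm (1.2) is a special case of Mann's general process [18],

$$x_n=\pi_{n,-1}x_0+\sum_{j=0}^{n-1}\pi_{n,j}Sx_j,\qquad \pi_{n,j}\ge0,\quad\sum_{j=-1}^{n-1}\pi_{n,j}=1.\tag{1.3}$$

Outside Hilbert space, the standard strong convergence theorems for Halpern-type processes need a smoothness hypothesis, such as uniform smoothness or a uniformly Gâteaux differentiable norm; see [21, 23, 24]. Reich [22, Problem 6] asked whether, in a given Banach space, some prescribed coefficients make Halpern's iteration converge on every weakly compact convex set with the fixed point property; see also [17, Problem 2.19].

A second approach uses projections. In Hilbert space it gives the weak-to-strong convergence principle of Bauschke and Combettes [3], which applies to a large class of Fejér monotone methods. Matsushita and Takahashi [19] gave a projection method for nonexpansive mappings in smooth and uniformly convex spaces. It projects onto sets built from convex hulls of approximate fixed points.

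In this paper we determine how much geometry a general strong convergence principle requires. We keep the form of the last line of (1.2), but let the iterates choose the anchors and their weights. The results are the following.

(a) There is a method that makes $x_n$ and $T_nx_n$ converge strongly to one limit, for every sequence of mappings $T_n$ not increasing the distance to a common point, whenever $X$ is reflexive, strictly convex and has the Kadec–Klee property (Theorem 3.2). Among deterministic methods that stay in the affine hull of their data, no such method exists in any other space (Theorem 4.1).

(b) In a uniformly convex space, step $n$ needs only one evaluation of $T_n$ and $O(\log n)$ vector operations, and the oscillations of the sequence obey an explicit bound (Theorem 3.1).

(c) If $X$ is reflexive and has the fixed point property, a variant converges strongly to a fixed point of any nonexpansive mapping that has one (Theorem 3.3). According to the recent preprint [20], every reflexive space has this property. Our proofs do not use [20].

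(d) There is a uniformly convex space, as close to Hilbert space as we wish, in which every process (1.3) with prescribed coefficients fails for some nonexpansive mapping (Theorem 4.2).

Thus Reich's question has a negative answer even for the whole class (1.3), whereas an adaptive algorithm succeeds. Theorem 3.4 applies (a)–(c) to problem (1.1) for accretive mappings on sunny nonexpansive retracts. The anchors in (a) and (c) come from an exhaustive search, and we make no claim of efficiency there.

Adaptive weights [11] and moving anchors [1] have been used before in Hilbert or Euclidean space, to increase speed. The geometric conditions in (a) were studied by Fan and Glicksberg [7]. They also occur in the theorem of Kohlberg and Neyman [16] on the convergence of $S^nx/n$.

Section 2 collects the tools. The algorithm and its convergence are treated in Section 3, and the two negative results in Section 4.

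## 2. PRELIMINARY AND NOTATION

Our notation is as follows:

- $\to$ and $\rightharpoonup$ stand for strong and weak convergence;
- $t^+=\max\{t,0\}$;
- $J(x)=\{j\in X^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}$.

The space $X$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. A reflexive, strictly convex space with this property is called an *E-space*. We say that $X$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point.

The modulus of convexity of $X$ is

$$\delta(\varepsilon)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\},\qquad0\le\varepsilon\le2,$$

and $X$ is *uniformly convex* if $\delta(\varepsilon)>0$ for all $\varepsilon>0$. The function $\delta(\varepsilon)/\varepsilon$ is nondecreasing [8].

**Lemma 2.1.** *If $L>0$ and $\|x\|,\|y\|\le L$, then*

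$$\tfrac12\|x+y\|\le\max\{\|x\|,\|y\|\}-L\,\delta(\|x-y\|/L).$$

*Proof.* We may assume that $\mu=\max\{\|x\|,\|y\|\}>0$. By definition, $\frac12\|x+y\|\le\mu-\mu\delta(\|x-y\|/\mu)$. Now use $\mu\le L$ and the monotonicity of $\delta(\varepsilon)/\varepsilon$. □

**Lemma 2.2.** [13] *If $X$ is not reflexive, then some functional of norm one does not attain its norm on the unit ball.*

**Lemma 2.3.** [14] *If $\|x\|\le\|x+ty\|$ for all $t>0$, then $\langle y,j\rangle\ge0$ for some $j\in J(x)$.*

To formulate (1.1) in $X$, we use the following hypothesis.

**(H)** There is a nonexpansive retraction $Q:X\to C$ which is sunny, that is, $Q(Qx+t(x-Qx))=Qx$ for all $t\ge0$. The mapping $A:C\to X$ is $k$-Lipschitz continuous, and $\langle Ax-Ay,j\rangle\ge0$ for all $x,y\in C$ and all $j\in J(x-y)$.

Under (H) we put $\mathrm{VI}(C,A)=\{x\in C:x=Q(x-\lambda Ax)\}$. Since $Q$ is sunny, this set does not depend on $\lambda>0$. In a Hilbert space it is the set defined in Section 1, and in a smooth space it is the solution set considered in [2].

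Fix $0<\lambda<1/k$. For $x\in C$, let $Wx$ be the fixed point of the contraction $v\mapsto Q(x-\lambda Av)$, and put

$$W_0x=x,\qquad W_{m+1}x=Q(x-\lambda AW_mx).$$

Thus $W_2$ is the extragradient step.

**Lemma 2.4.** *Assume (H). Then $W$ is nonexpansive, $\mathrm{Fix}(W)=\mathrm{VI}(C,A)$, and*

$$\|W_mx-Wx\|\le2(\lambda k)^m\|x-p\|,\qquad x\in C,\ p\in\mathrm{VI}(C,A).$$

*Proof.* The description of $\mathrm{Fix}(W)$ is immediate. Let $v=Wx$, $v'=Wx'$ and $z=x-x'-\lambda(Av-Av')$. As $Q$ is sunny and nonexpansive,

$$\|v-v'\|\le\|v-v'+t(z-(v-v'))\|,\qquad t>0.$$

Lemma 2.3 gives $j\in J(v-v')$ with $\|v-v'\|^2\le\langle z,j\rangle\le\langle x-x',j\rangle$. Hence $W$ is nonexpansive. Finally, $\|W_mx-Wx\|\le(\lambda k)^m\|x-Wx\|$ and $\|x-Wx\|\le2\|x-p\|$. □

## 3. STRONG CONVERGENCE THEOREMS

Let $T_n:C\to C$, $n\ge0$, be mappings for which there are a nonempty set $F\subseteq C$ and numbers $\kappa_n\ge0$ with

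$$\|T_nx-p\|\le(1+\kappa_n)\|x-p\|,\qquad x\in C,\ p\in F.\tag{3.1}$$

The algorithm has no access to $F$. Let $\theta_1,\theta_2,\dots$ be positive numbers, and put $\kappa=\sum_n\kappa_n$ and $\theta=\sum_i\theta_i$. In this section we always assume that

$$\kappa+4\theta\le\tfrac13,\qquad\text{and we set}\quad K=\frac1{1-\kappa-4\theta}\le\frac32.\tag{3.2}$$

In the main case $\kappa=0$, the constant $K$ can be taken arbitrarily close to $1$. Starting from $x_0\in C$, define

$$\begin{cases}y_n=\frac34x_n+\frac14T_nx_n,\\[2pt] x_{n+1}=\sum_i\alpha_{i,n}u_{i,n}+\big(1-\sum_i\alpha_{i,n}\big)y_n.\end{cases}\tag{3.3}$$

The weights $\alpha_{i,n}$ and anchors $u_{i,n}$ are supplied by *cells* $i=1,2,\dots$. Finitely many cells are opened at each time. Cell $i$ has a radius $r_i>0$ and runs through successive *cycles*, the first of which begins when the cell is opened.

A cycle that begins at time $b$ proceeds as follows. At some time $a\ge b$, possibly never, it selects an anchor $u\in C$. From then on it records

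$$e_n=\min\Big\{r_i,\ \max_{a\le j\le n}\|y_j-y_a\|\Big\}.$$

The cycle ends at the first time $c$ with $e_c=r_i$, and the next cycle begins at time $c$. If the cycle never ends, we put $c=\infty$. For $a<n\le c$, set

$$u_{i,n}=u,\qquad\alpha_{i,n}=\theta_i\,\frac{e_n-e_{n-1}}{r_i+\|u-y_n\|}.\tag{3.4}$$

At all other times, $\alpha_{i,n}=0$ and $u_{i,n}=y_n$. The weights of one cycle add up to at most $\theta_i$. In particular, (3.3) is a finite convex combination.

Cells are opened and anchors are selected by one of three rules.

**Rule 1.** Cell $i$ is opened at time $2^i$ and has radius $r_i=2^{-i}$. In each cycle, $a=b$ and $u=y_b$.

**Rule 2.** For $b\le n$, let $G(b,n)$ be the finite set obtained from $\{y_b,\dots,y_n\}$ by applying $n$ times the operation

$$G\mapsto\{\tfrac12(v+v'):v,v'\in G\}.$$

At time $n$, open a cell for each pair $(w,r)\in G(0,n)\times\{1,\frac12,\dots,\frac1{n+1}\}$ that has no cell yet. This cell has radius $r$. In each of its cycles, $a$ is the first time $n\ge b$ at which $G(b,n)$ contains a point $u$ with $\|u-w\|<r$, and this point is the anchor. Ties are broken in any fixed way.

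**Rule 3.** This rule is used only when $T_n=T$ is a single nonexpansive mapping, $F=\mathrm{Fix}(T)$ and $\kappa=0$. It is Rule 2 with the operation

$$G\mapsto\{\tfrac12(v+v'):v,v'\in G\}\cup T(G).$$

Under Rules 2 and 3, an old point $w$ may attract the iterates again and again, but each time it must first be approximately rebuilt from new iterates. Under every rule, the anchor of a cycle satisfies

$$\|u-p\|\le\max_{b\le j\le a}\|y_j-p\|,\qquad p\in F.\tag{3.5}$$

Our first lemma holds in every Banach space.

**Lemma 3.1.** *Let $p\in F$, and put $s_n=\|x_n-p\|$, $t_n=\|y_n-p\|$ and $\rho=s_0$. Under each rule:*

(i) *$\max\{s_m,t_m\}\le Ks_n$ whenever $m\ge n$;*

(ii) *$\{s_n\}$ and $\{t_n\}$ have a common limit $d(p)$, and*

$$\sum_n(t_n-s_{n+1})^+\le\tfrac32\rho,\qquad\sum_{n,i}\alpha_{i,n}\big(\|u_{i,n}-p\|-t_n\big)^+\le\tfrac12\rho;$$

(iii) *if $y_n\to x^*$, then $x_n\to x^*$ and $T_nx_n\to x^*$.*

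*Proof.* Consider a cycle of cell $i$ and times $a\le j<l\le c$. By (3.4) and the triangle inequality,

$$\sum_{\nu=j+1}^{l}\alpha_{i,\nu}\|u-y_\nu\|\le\theta_i(e_l-e_j)\le\theta_i\max_{j<\nu\le l}\|y_\nu-y_j\|.\tag{3.6}$$

We have $x_1=y_0$, and (3.6) gives

$$\|x_{n+1}-y_n\|\le\theta\|y_n-y_{n-1}\|,\qquad n\ge1.\tag{3.7}$$

Together with $T_nx_n=4y_n-3x_n$, this proves (iii).

We next show that

$$t_{n-1}\le2s_n,\qquad n\ge1.\tag{3.8}$$

This is clear for $n=1$. Assume it for some $n$. By (3.1) and (3.2),

$$t_n\ge\big(\tfrac34-\tfrac14(1+\kappa_n)\big)s_n\ge\tfrac25s_n,$$

so $t_{n-1}\le5t_n$. Then (3.7) yields $\|x_{n+1}-y_n\|\le6\theta t_n\le t_n/2$. Therefore $s_{n+1}\ge t_n/2$, which completes the induction.

Now fix $n\le m$ and consider the finite sequence

$$s_n,\ t_n,\ s_{n+1},\ t_{n+1},\ \dots,\ s_m,\ t_m.$$

Let $U^+$ be the sum of its rises and $U^-$ the sum of its falls. Put $L=s_n+U^+$. Every term of the sequence is at most $L$, and $U^-\le L$. By convexity,

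$$s_{j+1}-t_j\le\sum_i\alpha_{i,j}\big(\|u_{i,j}-p\|-t_j\big).\tag{3.9}$$

Since also $t_j-s_j\le\kappa_js_j$, we obtain

$$U^+\le\kappa L+P,\qquad\text{where}\quad P=\sum_{j=n}^{m-1}\sum_i\alpha_{i,j}\big(\|u_{i,j}-p\|-t_j\big)^+.$$

We estimate the contribution of cell $i$ to $P$.

Take first a cycle with $b\ge n$. By (3.5), each factor $(\|u-p\|-t_j)^+$ that it contributes is at most the sum of the falls between $t_b$ and $t_{\min\{c,m\}}$. Its weights add up to at most $\theta_i$, and different cycles of the cell involve different falls. Hence these cycles together contribute at most $\theta_iU^-\le\theta_iL$.

At most one other cycle contributes, namely one with $b<n\le c$. For it we use $\|u-p\|-t_\nu\le\|u-y_\nu\|$ and apply (3.6) with $j=\max\{n-1,a\}$ and $l=\min\{c,m-1\}$. By (3.8), $t_j\le2L$. The contribution is therefore at most $3\theta_iL$.

It follows that $P\le4\theta L$. Thus $L\le s_n+(\kappa+4\theta)L$, that is, $L\le Ks_n$. This proves (i).

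Finally, take $n=0$ and let $m\to\infty$. The sequence $s_0,t_0,s_1,\dots$ has bounded variation, so it converges. The bounds $U^-\le\frac32\rho$ and $P\le\frac12\rho$ give the rest of (ii). □

We begin with the rule that involves no search.

**Theorem 3.1.** *Let $X$ be uniformly convex, and use Rule 1. Then $\{x_n\}$ and $\{T_nx_n\}$ converge strongly to the same point.*

*Moreover, let $p\in F$, $\rho=\|x_0-p\|$ and $r_i\le3\rho$. Then $\{y_n\}_{n\ge2^i}$ splits into at most*

$$1+\frac{3}{\theta_i\,\delta\big(r_i/(3\rho)\big)}$$

*consecutive blocks, each contained in a ball of radius $r_i$.*

*Proof.* If $\rho=0$, all iterates equal $p$. Otherwise put $L=\frac32\rho$. By Lemma 3.1(i), all iterates and anchors lie within distance $L$ of $p$. Write

$$x_{n+1}=\Big(1-2\sum_i\alpha_{i,n}\Big)y_n+2\sum_i\alpha_{i,n}\frac{u_{i,n}+y_n}2.$$

Lemma 2.1 gives

$$s_{n+1}-t_n\le2\sum_i\alpha_{i,n}\Big[\big(\|u_{i,n}-p\|-t_n\big)^+-L\,\delta\big(\|u_{i,n}-y_n\|/L\big)\Big].$$

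Summing over $n$ and using Lemma 3.1(ii), we find

$$\sum_{n,i}\alpha_{i,n}\,\delta\big(\|u_{i,n}-y_n\|/L\big)\le\frac{\rho+\frac32\rho}{2L}<1.\tag{3.10}$$

Consider a cycle of cell $i$ that ends. Its increments $e_n-e_{n-1}$ at times with $e_n\ge r_i/2$ add up to at least $r_i/2$. When such an increment is positive, we have $\sigma:=\|u-y_n\|\ge e_n\ge r_i/2$, and hence

$$\frac{\delta(\sigma/L)}{r_i+\sigma}\ge\frac{\delta(\sigma/L)}{3\sigma}\ge\frac{2\,\delta(r_i/(2L))}{3r_i}.$$

So the cycle contributes at least $\frac13\theta_i\delta(r_i/(3\rho))$ to (3.10). This bounds the number of cycles that end.

In every cycle, $\|y_n-y_b\|<r_i$ for $b\le n<c$, which proves the statement on blocks. In particular, for each large $i$ a tail of $\{y_n\}$ lies in a ball of radius $r_i$. Thus $\{y_n\}$ is a Cauchy sequence, and Lemma 3.1(iii) applies. □

For Rules 2 and 3, define

$$D_b=\overline{\bigcup_{n\ge b}G(b,n)},\qquad D=\bigcap_{b\ge0}D_b.$$

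The sets $D_b$ are nonempty, bounded, closed, convex and decreasing. Under Rule 2, $D_b$ is the closed convex hull of $\{y_n:n\ge b\}$. Under Rule 3, each $D_b$ is invariant under $T$. The next lemma takes the place of uniform convexity.

**Lemma 3.2.** *Use Rule 2 or Rule 3, and suppose that $\{y_n\}$ is not a Cauchy sequence. Then $\|q-p\|=d(p)$ for all $q\in D$ and $p\in F$.*

*Proof.* The set $D_b$ lies in the closed ball with centre $p$ and radius $\sup_{n\ge b}t_n$. Hence $\|q-p\|\le d(p)$.

Suppose that $\|q-p\|=d(p)-4\varepsilon$ with $\varepsilon>0$. Choose $r\in\{1,\frac12,\frac13,\dots\}$ so small that $r\le\varepsilon$ and no tail of $\{y_n\}$ lies in a ball of radius $r$. Since $q\in D_0$, some $G(0,n)$ contains a point $w$ with $\|w-q\|<r$. Let $i$ be the cell of the pair $(w,r)$.

Every cycle of this cell selects an anchor, because $q\in D_b$ for every $b$. Every cycle also ends, by the choice of $r$. Since $\|u-y_n\|\le3\rho$, the weights of each cycle add up to at least $\theta_ir/(r+3\rho)$. Consequently, $\sum_n\alpha_{i,n}=\infty$.

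Each anchor $u$ selected by the cell satisfies $\|u-q\|<2r$, so $\|u-p\|\le d(p)-2\varepsilon$. Also, $t_n\ge d(p)-\varepsilon$ for large $n$. Therefore

$$\sum_n\alpha_{i,n}\big(t_n-\|u_{i,n}-p\|\big)^+=\infty.$$

On the other hand, (3.9) and Lemma 3.1(ii) bound this sum by $\frac32\rho+\frac12\rho$. This is a contradiction. □

**Theorem 3.2.** *Let $X$ be reflexive and strictly convex, and use Rule 2. Then $\{x_n\}$ and $\{T_nx_n\}$ converge weakly to the same point. If $X$ is an E-space, the convergence is strong.*

*Proof.* We distinguish two cases.

CASE 1. $\{y_n\}$ is a Cauchy sequence. Then Lemma 3.1(iii) gives strong convergence.

CASE 2. $\{y_n\}$ is not a Cauchy sequence. Fix $p\in F$. By Lemma 3.2, the convex set $D$ lies in a sphere centred at $p$. By strict convexity it has at most one point. It also contains every weak cluster point of the bounded sequence $\{y_n\}$. By reflexivity, $D=\{q\}$ and $y_n\rightharpoonup q$. Moreover,

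$$\|y_n-p\|\to d(p)=\|q-p\|.$$

In an E-space this forces $y_n\to q$, so Case 2 cannot occur there.

It remains to prove weak convergence of $\{x_n\}$ and $\{T_nx_n\}$. We have

$$x_{n+1}-y_n=\sum_i\alpha_{i,n}(u_{i,n}-y_n),$$

and the $i$th term has norm at most $3\rho\theta_i$. Each term tends weakly to zero. Indeed, if cell $i$ has finitely many cycles, then $\sum_n\alpha_{i,n}<\infty$. If it has infinitely many, its anchors lie in the convex hulls of later and later tails of $\{y_n\}$, so $u_{i,n}\rightharpoonup q$. Hence $x_n\rightharpoonup q$ and $T_nx_n=4y_n-3x_n\rightharpoonup q$. □

**Remark 3.1.** Let countably many continuous self-mappings of $C$ satisfy (3.1) with $\kappa_n=0$ and a common $F$. List them as $T_0,T_1,\dots$ in any order in which each occurs infinitely often. The strong limit in Theorem 3.1 or 3.2 is then a common fixed point. Neither demiclosedness nor any further condition on the order is needed.

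For a single nonexpansive mapping, Rule 3 needs neither strict convexity nor the Kadec–Klee property. Condition (i) below is the one in Bruck's study [5] of nonexpansive retractions onto fixed point sets.

**Theorem 3.3.** *Suppose that $X$ is reflexive or that $C$ is weakly compact. Let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. The following are equivalent:*

(i) *every nonempty bounded closed convex $T$-invariant subset of $C$ contains a fixed point of $T$;*

(ii) *for every $x_0\in C$, algorithm (3.3) with Rule 3 converges strongly to a fixed point of $T$.*

*In particular, (ii) holds if $X$ is reflexive and either is strictly convex or has the fixed point property.*

*Proof.* Assume (i). The sets $D_b$ are weakly compact and decreasing, so $D\ne\emptyset$. Since $D$ is bounded, closed, convex and invariant, it contains a fixed point $q$. If $\{y_n\}$ were not a Cauchy sequence, Lemma 3.2 with $p=q$ would give $d(q)=0$. Then $y_n\to q$, a contradiction. So $\{y_n\}$ converges. By Lemma 3.1(iii), $\{x_n\}$ and $\{Tx_n\}$ have the same limit, and (ii) follows.

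Conversely, if $x_0$ lies in a closed convex invariant set, then so do all anchors and iterates, and so does their limit. Hence (ii) implies (i).

The fixed point property gives (i) by definition. Suppose that $X$ is reflexive and strictly convex, and let $p\in\mathrm{Fix}(T)$. A nonempty closed convex invariant set has a unique point $q$ nearest to $p$. Since $\|Tq-p\|\le\|q-p\|$, we get $Tq=q$. □

**Remark 3.2.** Reflexive spaces with normal structure have the fixed point property [15]. The main theorem of the preprint [20] states that every real reflexive Banach space has it. Granting that theorem, assertion (ii) holds in every reflexive space.

We now return to problem (1.1).

**Theorem 3.4.** *Assume (H), and let $S:C\to C$ be nonexpansive with $\Omega\ne\emptyset$. Let $0<\lambda<1/k$, and choose integers $m_n$ such that the numbers $\kappa_n=(\lambda k)^{m_n}$ satisfy (3.2). Then (3.3) converges strongly to a point $x^*\in\Omega$ in each of the following cases:*

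(i) *$X$ is uniformly convex, $T_n=\frac12(S+W_{m_n})$, and Rule 1 is used;*

(ii) *$X$ is an E-space, $T_n=\frac12(S+W_{m_n})$, and Rule 2 is used;*

(iii) *$X$ is reflexive and strictly convex, $T_n=\frac12(S+W)$, and Rule 3 is used.*

*In each case, $\|x_n-x^*\|\le(1+K)\operatorname{dist}(x_n,\Omega)$ for all $n$.*

*Proof.* Put $T=\frac12(S+W)$ and take $p\in\Omega$. If $Tx=x$, then $x$ is the midpoint of $Sx$ and $Wx$, neither of which is farther from $p$ than $x$ is. Strict convexity gives $Sx=Wx=x$. Hence $\mathrm{Fix}(T)=\Omega$, and (iii) follows from Theorem 3.3.

In cases (i) and (ii), Lemma 2.4 gives $\|T_nx-Tx\|\le\kappa_n\|x-p\|$. So (3.1) holds with $F=\Omega$. By Theorem 3.1 or 3.2, $\{x_n\}$ and $\{T_nx_n\}$ have a common strong limit $x^*$. Since $\|T_nx_n-Tx_n\|\to0$, we have $Tx^*=x^*$.

Finally, Lemma 3.1(i) yields $\|x^*-p\|\le K\|x_n-p\|$ for every $p\in\Omega$, and the error estimate follows. □

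**Remark 3.3.** One can take $m_n=O(\log(n+2))$.

The theorem also covers the common fixed points of $S$ and a $k$-Lipschitz pseudocontraction $V:C\to C$, a problem mentioned in [26, Remark 3.1]. Here (H) is not needed. Take $\lambda\in(0,1)$ with $\lambda k<1$, and define $W$ and $W_m$ from the contraction $v\mapsto(1-\lambda)x+\lambda Vv$. Then $x=(1+t)Wx-tVWx$ with $t=\lambda/(1-\lambda)$. The defining inequality $\|v-v'\|\le\|(1+t)(v-v')-t(Vv-Vv')\|$ shows that $W$ is nonexpansive. As $\mathrm{Fix}(W)=\mathrm{Fix}(V)$, the rest of the proof is unchanged.

## 4. TWO NECESSITY THEOREMS

An *affine method* is a deterministic rule which, from $x_0$ and the values $z_j=T_jx_j$, $j\le n$, chooses $x_{n+1}$ in the affine hull of $x_0,z_0,\dots,z_n$. There is no restriction on its memory or on the computations it performs. Algorithm (3.3) with Rule 1 or Rule 2 is an affine method.

**Theorem 4.1.** *For a Banach space $X$, the following are equivalent:*

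(i) *$X$ is an E-space;*

(ii) *some affine method makes $\{x_n\}$ and $\{T_nx_n\}$ converge strongly to the same point, for every $x_0$ and all $T_n:X\to X$ for which there is $p\in X$ with $\|T_nx-p\|\le\|x-p\|$ for all $x$ and $n$;*

(iii) *some affine method makes $\{T_nx_n\}$ converge strongly, for every $x_0$ and all linear operators $T_n$ of rank one and norm at most one.*

*The equivalence remains true if "strongly" is replaced by "weakly" and (i) by "$X$ is reflexive and strictly convex".*

*Proof.* In both versions, (i) implies (ii) by Theorem 3.2, and (ii) implies (iii) with $p=0$.

Suppose that (i) fails, and fix an affine method. We shall choose a functional $\varphi$ of norm one and points $x_0,z_0,z_1,\dots$ in $E=\{x:\varphi(x)=1\}$. Then every $x_n$ lies in $E$, so $\|x_n\|\ge1$. Each $z_n$ will be chosen after $x_n$, with $\|z_n\|\le\|x_n\|$. If $\varphi_n$ is a functional of norm one with $\varphi_n(x_n)=\|x_n\|$, then

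$$T_nx=\frac{\varphi_n(x)}{\|x_n\|}\,z_n$$

has rank one and norm at most one, and $T_nx_n=z_n$. It is therefore enough to make $\{z_n\}$ diverge.

CASE 1. $X$ is not strictly convex. Take distinct unit vectors $v_0,v_1$ whose midpoint has norm one, and let $\varphi$ take the value $1$ at that midpoint. Then $v_0,v_1\in E$. Put $x_0=v_0$, and let $z_n$ alternate between $v_0$ and $v_1$. This sequence has no weak limit.

CASE 2. $X$ is not reflexive. Take $\varphi$ from Lemma 2.2. All points of $E$ have norm greater than $1$, and the infimum of their norms is $1$. Choose any $x_0\in E$, and choose $z_n\in E$ with

$$\|z_n\|\le\min\{\|x_n\|,\ 1+1/(n+1)\}.$$

A weak limit of $\{z_n\}$ would be a point of $E$ of norm at most $1$, which is impossible.

These two cases prove the weak version. For the strong version one case remains.

CASE 3. $X$ is strictly convex but lacks the Kadec–Klee property. There are a unit vector $q$ and points $v_j\rightharpoonup q$ with $\|v_j\|\to1$ and $\inf_j\|v_j-q\|>0$. Choose $\varphi$ with $\varphi(q)=1$. After dropping finitely many terms and dividing $v_j$ by $\varphi(v_j)$, we may assume that $v_j\in E$.

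A finite-dimensional subspace contains $v_j-q$ for only finitely many $j$. Passing to a subsequence, we may assume that these vectors are linearly independent. Then $q$ is not in the affine hull of the $v_j$. By strict convexity, $q$ is the only point of $E$ of norm one. So every point of this affine hull has norm greater than $1$.

Starting from $x_0=v_0$, we can thus choose $z_n=v_{j_n}$ with $j_n$ strictly increasing and $\|z_n\|\le\|x_n\|$. This sequence has no strong limit. □

When $T_n=S$, Rules 1 and 2 generate sequences of the form (1.3) whose coefficients depend on the iterates. We finally show that this dependence cannot be removed.

**Theorem 4.2.** *For every $\varepsilon>0$ there is a uniformly convex space $X$, $(1+\varepsilon)$-isomorphic to $\ell^2$, with the following property. For every prescribed array $(\pi_{n,j})$ there are a bounded closed convex set $C\subseteq X$, a nonexpansive mapping $S:C\to C$ and $x_0\in C$ such that the sequence (1.3) does not converge strongly to a fixed point of $S$.*

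The proof shows that convergence in a nonsmooth plane forces the process to be asymptotically Fejér monotone, and that this rules out strong convergence in Hilbert space. Random walks were used to analyse Mann iterations in [6]. Counterexamples built along a spiral go back to [9, 12]; see also [4].

*Proof.* Let $Y$ be $\mathbb R^2$ with the strictly convex norm

$$\|(a,v)\|=\sqrt{a^2+v^2}+\varepsilon|a|,$$

and put $X=Y\oplus_2L^2(\mathbb R)$. This space is uniformly convex and $(1+\varepsilon)$-isomorphic to $\ell^2$. Assume, for a contradiction, that some array gives strong convergence to a fixed point in all instances.

Consider the Markov chain which moves from $n\ge0$ to $j\in\{-1,\dots,n-1\}$ with probability $\pi_{n,j}$ and stops at $-1$. For $0\le j<n$, let $w_{n,j}$ be the probability that the chain started at $n$ visits $j$.

*Step 1: a test in the plane.* Let $h:[0,\infty)\to[0,1]$ be $1$-Lipschitz. Put $\psi(a)=\frac\varepsilon4\,a\,h(-\log a)$ for $0<a\le1$, with $\psi(a)=0$ for $a\le0$ and $\psi(a)=\psi(1)$ for $a\ge1$. Then $\psi$ is $\frac\varepsilon2$-Lipschitz, so

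$$S(a,v)=(a/2,\ v+\psi(a))$$

is nonexpansive on $Y$. It fixes $0$, and hence preserves the closed ball of radius $1+\varepsilon$ centred at $0$. All its fixed points have $a=0$.

Start (1.3) at $(1,0)$ and write $x_n=(a_n,v_n)$. The numbers $a_n\in(0,1]$ do not depend on $h$, and $a_n\to0$ by our assumption. Put $\sigma_j=-\log a_j$. Induction gives

$$v_n=\frac\varepsilon4\Lambda_n(h),\qquad\text{where}\quad\Lambda_n(h)=\sum_{0\le j<n}w_{n,j}a_jh(\sigma_j).$$

Thus $\Lambda_n(h)$ converges for every such $h$.

For $\tau\ge0$, let $h_\tau(s)=\min\{1,(s-\tau)^+\}$ and $\ell(\tau)=\lim_n\Lambda_n(h_\tau)$. The function $\ell$ is nonincreasing. We claim that $\omega=\inf_\tau\ell(\tau)$ is zero.

Suppose that $\omega>0$, and put $\tau_1=0$ and $n_0=0$. Given $\tau_1,\dots,\tau_l$, choose $n_l>n_{l-1}$ such that

$$\sum_{i\le l}|\Lambda_{n_l}(h_{\tau_i})-\ell(\tau_i)|\le\omega/4.$$

Then choose $\tau_{l+1}\ge\tau_l+1$ larger than every $\sigma_j$ with $j<n_l$. The function $h=\sum_i(-1)^{i+1}h_{\tau_i}$ is $1$-Lipschitz with values in $[0,1]$, and

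$$\Big|\Lambda_{n_l}(h)-\sum_{i\le l}(-1)^{i+1}\ell(\tau_i)\Big|\le\omega/4.$$

Hence $|\Lambda_{n_{l+1}}(h)-\Lambda_{n_l}(h)|\ge\omega/2$ for all $l$, which contradicts convergence. This proves the claim. Since $\sigma_j\to\infty$, it follows that

$$\lim_{N\to\infty}\ \limsup_{n\to\infty}\sum_{N<j<n}w_{n,j}a_j=0.\tag{4.1}$$

*Step 2: asymptotic Fejér monotonicity.* For $1\le M\le N<n$, let $\beta_n(M,N)$ be the probability that the chain started at $n$ avoids $\{M,\dots,N\}$. To do so, it must jump from a state above $N$ to a state below $M$. With $c_M=\frac12\min_{0\le i<M}a_i>0$, the recursion for $a_j$ gives $a_j\ge c_M\sum_{i<M}\pi_{j,i}$ for $j>N$. Therefore

$$\beta_n(M,N)\le c_M^{-1}\Big(a_n+\sum_{N<j<n}w_{n,j}a_j\Big).$$

By (4.1), the number $\beta(M,N)=\limsup_n\beta_n(M,N)$ tends to $0$ as $N\to\infty$, for each $M$.

Now let $S$ be any nonexpansive mapping with a fixed point $p$, and let $\{x_n\}$ be given by (1.3). Put $f(j)=\|x_j-p\|$ and $f(-1)=f(0)$. Then $f(n)\le\sum_j\pi_{n,j}f(j)$, and in particular $f\le f(0)$. Stopping the chain at its first state not exceeding $N$, we obtain

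$$\limsup_{n\to\infty}\|x_n-p\|\le\max_{M\le j\le N}\|x_j-p\|+\beta(M,N)\|x_0-p\|.\tag{4.2}$$

*Step 3: a test in Hilbert space.* Let $B$ be the closed unit ball of $L^2(\mathbb R)$, and define $\gamma(t)(s)=(2/\pi)^{1/4}e^{-(s-t)^2}$. Then $\langle\gamma(t),\gamma(s)\rangle=e^{-(t-s)^2/2}$. Consequently,

$$\|\gamma(t)\|=1,\qquad\|\gamma''(t)\|=\sqrt3,\qquad\langle\gamma(t),\gamma'(s)\rangle\ge0\quad\text{for }t\ge s.$$

Also, $\gamma(t)\rightharpoonup0$ as $t\to\infty$. For $l\ge0$, put

$$\Delta_l=\frac1{8(l+1)},\qquad\zeta_l=\frac{\Delta_l^2}8,\qquad\xi_l=\sum_{j<l}\Delta_j,\qquad g_l=\gamma(\xi_l).$$

Let $P_j$ be the projection onto the half-space $H_j=\{x:\langle x,\gamma'(\xi_j)\rangle\ge0\}$. We shall choose $\mu_j>0$ with $\sum_j\mu_j\le1$ and set

$$S_l=I-\sum_{j=1}^l\mu_j(I-P_j),\qquad0\le l\le\infty.$$

These are nonexpansive self-mappings of $B$. Since $\langle x-P_jx,x\rangle=\|x-P_jx\|^2$, for finite $l$ we have

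$$\mathrm{Fix}(S_l)=B\cap H_1\cap\dots\cap H_l\ni g_l.$$

Let $\{x_n^l\}$ be the sequence (1.3) for $S_l$, started at $g_0$. By assumption, it converges strongly to some $q_l\in\mathrm{Fix}(S_l)$. Note that $q_0=g_0$.

Suppose that $\mu_1,\dots,\mu_l$ have been chosen. With $N_{-1}=0$, take $M_l>N_{l-1}$ such that $\|x_j^l-q_l\|\le\zeta_l$ for all $j\ge M_l$. Next take $N_l\ge M_l$ with $\beta(M_l,N_l)\le\zeta_l$, and put

$$\mu_{l+1}=2^{-l-1}\zeta_l/N_l.$$

This defines all the $\mu_j$, and $\sum_{j>l}\mu_j\le\zeta_l/N_l$. For $l<m\le\infty$, the mappings $S_m$ and $S_l$ thus differ by at most $\zeta_l/N_l$ on $B$. Induction in (1.3) gives $\|x_j^m-x_j^l\|\le j\zeta_l/N_l$, and so

$$\|x_j^m-q_l\|\le2\zeta_l,\qquad M_l\le j\le N_l.\tag{4.3}$$

Apply (4.2) to $S_{l+1}$ and $p=g_{l+1}$. By (4.3),

$$\|q_{l+1}-g_{l+1}\|\le\|q_l-g_{l+1}\|+4\zeta_l.$$

Both norms are at most $2$, so

$$\|q_{l+1}-g_{l+1}\|^2\le\|q_l-g_{l+1}\|^2+2\Delta_l^2.$$

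Furthermore, $\langle q_l,\gamma'(\xi_l)\rangle\ge0$, and Taylor's formula gives $\|g_{l+1}-g_l-\Delta_l\gamma'(\xi_l)\|\le\Delta_l^2$. Hence

$$\|q_l-g_{l+1}\|^2-\|q_l-g_l\|^2=-2\langle q_l,g_{l+1}-g_l\rangle\le2\Delta_l^2.$$

Adding these estimates, we get

$$\|q_l-g_l\|^2\le4\sum_j\Delta_j^2=\frac{\pi^2}{96}<\frac19\qquad\text{for all finite }l.$$

By (4.3), $\|x_{M_l}^\infty-g_l\|<\frac12$. Since $x_n^\infty\to q_\infty$, it follows that $\limsup_l\|q_\infty-g_l\|\le\frac12$. But $\xi_l\to\infty$, so $g_l\rightharpoonup0$ and

$$\|q_\infty-g_l\|^2\to\|q_\infty\|^2+1\ge1.$$

This contradiction completes the proof. □
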